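\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bbF}{\mathbb F}
\newcommand{\bbC}{\mathbb C}
\newcommand{\bfC}{\mathbf C}
\newcommand{\mcB}{\mathcal B}
\newcommand{\mcC}{\mathcal C}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcT}{\mathcal T}
\newcommand{\mcU}{\mathcal U}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\eps}{\varepsilon}
\newcommand{\ett}{\mathbf 1}
\newcommand{\Prog}{\mathrm{Prog}}
\DeclareMathOperator*{\esssup}{ess\,sup}
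\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{A Direct Proof of the First-Contact Principle in\\ Path-Dependent Controller--Stopper Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a finite-horizon, zero-sum game between a controller, who steers a path-dependent and possibly degenerate stochastic differential equation with Lipschitz coefficients, and a stopper, who sees only the state. We give a short, self-contained proof of Perninge's theorem that this game has a value and that it is optimal to stop when the value function first meets the terminal reward. The rewards have polynomial growth and are uniformly continuous in the path on bounded sets, and the terminal reward is c\`adl\`ag in time with no negative jumps. The proof rests on one identity between expectations. It uses no control randomization, backward equations or Snell envelopes.

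The jump condition is used in the original proof, but the corresponding hypothesis is printed there with the opposite sign. We show that without it the value still exists, while an optimal stopping rule may not.
\end{abstract}

\section{Introduction}
In a controller--stopper game, one player steers a stochastic system and the other decides when the game ends. Here the system starts at time $t$ from a continuous history $\bx$ and follows the path-dependent stochastic differential equation (SDE)
\begin{align}\label{eq:sde}
X^{t,\bx;u}_s=\bx(s\wedge t)+\int_t^{s\vee t}a(r,X^{t,\bx;u},u_r)\,dr+\int_t^{s\vee t}\sigma(r,X^{t,\bx;u},u_r)\,dW_r,\quad s\in[0,T],
\end{align}
in which $\sigma$ may be singular. The controller picks $u$ to make
\begin{align*}
J(t,\bx;u,\tau):=\E\Big[\psi(\tau,X^{t,\bx;u})+\int_t^\tau f(r,X^{t,\bx;u},u_r)\,dr\,\Big|\,\mcF_t\Big]
\end{align*}
small. The stopper wants to make it large, and must use a feedback rule $\tau=\tau^F(X^{t,\bx;u})$. The first-contact principle says that the game has a value $v$ and that stopping as soon as $v=\psi$ is optimal.

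Karatzas and Zamfirescu \cite{KZ} proved this principle by martingale methods when only the drift is controlled. Controlled volatility was treated by Nutz and Zhang \cite{NZ}, through sublinear expectations and discrete-time approximation, and by Bayraktar and Yao \cite{BY}, through a nonlinear martingale property of the upper Snell envelope. The SDE models in these three papers are non-degenerate. Bayraktar and Huang \cite{BH} allowed degeneracy in a Markovian game where the stopper reacts to the control itself.

For \eqref{eq:sde}, the principle is due to Perninge \cite[Theorem 3.1]{P2}, whose proof extends over three papers. Optimal stopping of backward SDEs (BSDEs) with constrained jumps is developed in \cite{P0}. In \cite{P1}, the resulting nonlinear Snell envelope is identified with the value of the game in non-anticipative strategies, by replacing the control with a point process. In \cite{P2}, a second randomization on an enlarged probability space is combined with an approximation of the contact time.

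We prove the theorem directly from the standard theory of Lipschitz SDEs. Let $v$ be the inf-sup value, and fix any control. Follow this control until the first contact, and then switch to a nearly optimal one. A best reply to the modified control can stop only where $v=\psi$, since elsewhere the stopper would gain by waiting. It therefore does not stop before the switch. After the switch, the stopper can earn hardly more than by stopping at once. Since a best reply earns at least $v$, so does stopping at the first contact. Both halves of this argument come from the identity \eqref{eq:restart}, which expresses the value of the game restarted at a stopping time.

The idea of pasting a given control with nearly optimal ones and examining the best replies is that of \cite[proof of Theorem 5.1]{KZ}, and it is also central in \cite{BY}. Our contribution is to carry it out for \eqref{eq:sde} using plain expectations under a single probability measure. The stopper's best expected reward is then continuous in the control and in the random starting point, so that \eqref{eq:restart} need only be checked on finite partitions. The contact time itself needs no continuity. The proof of the main theorem uses no Snell envelope, martingale property of the value, measurable selection theorem or approximate contact set. It takes nothing from \cite{P0,P1,P2}; in particular, we prove that the value is deterministic and continuous.

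One hypothesis needs comment. The proof in \cite{P2} uses that $\psi$ has no negative jumps, whereas the assumption printed there excludes positive jumps. Read literally, the optimality assertion of \cite[Theorem 3.1]{P2} is false (Example~\ref{exa:jump}). We prove the whole theorem under the condition that its original proof uses, and we prove the existence of the value for jumps of either sign.

\medskip
\noindent\textbf{Outline} Section~\ref{sec:prel} contains the setting and two standard lemmas. In Section~\ref{sec:main} we state the theorem and deduce it from the restart identity, which is proved in Section~\ref{sec:restart}. Section~\ref{sec:jumps} deals with negative jumps and is not needed for the main theorem.

\section{Preliminaries}\label{sec:prel}
\subsection{Probabilistic setup}
Fix $T>0$ and a nonempty compact set $U\subset\R^d$. Let $W$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\mcF,\Prob)$, and let $\bbF=(\mcF_s)$ be its augmented filtration, which is right-continuous. Relations between random variables are understood almost surely.

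\subsection{Notations}
\begin{itemize}
\item $\bfC^d:=C([0,T];\R^d)$ carries the uniform norm and the raw coordinate filtration $\bbC=(\mcC_s)$. For any path, $\|\bx\|_s:=\sup_{r\le s}|\bx(r)|$. The progressive $\sigma$-algebra of $\bbC$ is $\Prog(\bbC)$.
\item $\mcT$ consists of the $\bbF$-stopping times with values in $[0,T]$, and $\mcT_\theta:=\{\tau\in\mcT:\tau\ge\theta\}$.
\item $\mcT^F_t$ consists of the feedback rules, that is, the $\bbC$-stopping times $\tau^F:\bfC^d\to[t,T]$.
\item $\mcU_t$ consists of the $U$-valued, $\bbF$-progressive processes on $[t,T]$, and $\mcU:=\mcU_0$. Values before the starting time play no role, so we extend elements of $\mcU_t$ to $[0,T]$ when convenient. Convergence in measure refers to $ds\otimes d\Prob$.
\item For $u,w\in\mcU$ and $\theta\in\mcT$, we write $u\otimes_\theta w:=u\ett_{[0,\theta]}+w\ett_{(\theta,T]}\in\mcU$.
\end{itemize}

\subsection{Assumptions}
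The following two assumptions are in force throughout.

\begin{ass}\label{ass:sde}
The map $(a,\sigma):[0,T]\times\bfC^d\times U\to\R^d\times\R^{d\times d}$ is $\Prog(\bbC)\otimes\mcB(U)$-measurable. There is a constant $C$ such that, for $\phi\in\{a,\sigma\}$,
\[
|\phi(s,\bx,e)|\le C(1+\|\bx\|_s),\qquad |\phi(s,\bx,e)-\phi(s,\bx',e)|\le C\|\bx-\bx'\|_s.
\]
For each $K$, the maps $\phi(s,\bx,\cdot)$ with $s\in[0,T]$ and $\|\bx\|_s\le K$ are equicontinuous on $U$.
\end{ass}

\begin{ass}\label{ass:rew}
The real-valued maps $f$ and $\psi$ are measurable with respect to $\Prog(\bbC)\otimes\mcB(U)$ and $\Prog(\bbC)$, respectively, and every path $\psi(\cdot,\bx)$ is c\`adl\`ag. There are $C,q>0$ and moduli of continuity $\varpi_K$ such that $|f(s,\bx,e)|+|\psi(s,\bx)|\le C(1+\|\bx\|_s^q)$ and, when $\|\bx\|_s,\|\bx'\|_s\le K$,
\begin{align*}
|f(s,\bx,e)-f(s,\bx',e')|&\le\varpi_K(\|\bx-\bx'\|_s+|e-e'|),\\
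|\psi(s,\bx)-\psi(s,\bx')|&\le\varpi_K(\|\bx-\bx'\|_s).
\end{align*}
\end{ass}

Except in Section~\ref{sec:jumps}, we also assume that $\psi$ has no negative jumps:
\begin{align}\label{eq:N}
\psi(s-,\bx)\le\psi(s,\bx)\quad\text{for all }(s,\bx)\in(0,T]\times\bfC^d.\tag{N}
\end{align}
Equivalently, each $\psi(\cdot,\bx)$ is upper semicontinuous.

\begin{rem}\label{rem:sign}
Assumptions~\ref{ass:sde} and~\ref{ass:rew} are those of \cite{P2}, except that the continuity condition on $\psi$ is printed there as
\begin{align}\label{eq:printed}
\psi(s',\bx')-\psi(s,\bx)\le\varpi_K\big(s'-s+\|\bx'(\cdot\wedge s')-\bx(\cdot\wedge s)\|_T\big)
\end{align}
for $s\le s'$ and $\|\bx\|_s,\|\bx'\|_{s'}\le K$. Our condition is the special case $s=s'$. Inequality \eqref{eq:printed} allows only negative jumps, while the proof of Lemma 4.1 in \cite{P2} invokes \eqref{eq:N} and Remark 4.2 there says that jumps are positive. We therefore take the sign of the left-hand side to be a misprint. With that sign reversed, \eqref{eq:printed} is a local form of the one-sided condition of \cite{BY}, and it implies both our continuity condition and \eqref{eq:N}.
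\end{rem}

\subsection{Preliminary estimates}
An \emph{initial condition} is a pair $(\theta,\xi)$, where $\theta\in\mcT$ and $\xi$ is an $\mcF_\theta$-measurable random element of $\bfC^d$ such that $\|\xi\|_T$ has moments of all orders. By the standard theory of Lipschitz SDEs (see \cite[Chapter V]{Pr}), equation \eqref{eq:sde} with $(\theta,\xi)$ in place of $(t,\bx)$ has a pathwise unique solution $X^{\theta,\xi;u}$, and
\begin{align}\label{eq:mom}
\E\|X^{\theta,\xi;u}\|_T^p\le C_p\big(1+\E\|\xi\|_T^p\big),\qquad p\ge2,
\end{align}
with $C_p$ independent of $(\theta,\xi,u)$. We use two consequences of pathwise uniqueness.
\begin{itemize}
\item \emph{Flow.} If $\theta\in\mcT_t$ and $\xi=X^{t,\bx;u}_{\cdot\wedge\theta}$, then $X^{t,\bx;u\otimes_\theta w}=X^{\theta,\xi;w}$.
\item \emph{Locality.} If $(\theta,\xi)=(t,\bx)$ on $A\in\mcF_t$ and $u=w$ on $(t,T]\times A$, then $X^{\theta,\xi;u}=X^{t,\bx;w}$ on $A$.
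\end{itemize}
The reward process is defined on all of $[0,T]$ by
\[
G^{\theta,\xi;u}_s:=\psi(s,X^{\theta,\xi;u})+\int_\theta^{s\vee\theta}f(r,X^{\theta,\xi;u},u_r)\,dr.
\]
By \eqref{eq:mom}, every moment of $\|G^{\theta,\xi;u}\|_T$ is bounded uniformly in $u$. We write $(\theta_n,\xi_n)\to(\theta,\xi)$ if $\theta_n\to\theta$ a.s.\ and $\|\xi_n-\xi\|_T\to0$ in $L^p$ for every $p<\infty$.

\begin{lem}\label{lem:stab}
If $(\theta_n,\xi_n)\to(\theta,\xi)$ and $u^n,\tilde u^n\in\mcU$ satisfy $u^n-\tilde u^n\to0$ in measure, then
\[
\E\big\|G^{\theta_n,\xi_n;u^n}-G^{\theta,\xi;\tilde u^n}\big\|_T\to0.
\]
\end{lem}

\begin{proof}
Let $X^n$ and $\tilde X^n$ be the two state processes. For $\phi\in\{a,\sigma,f\}$, put
\[
h^{n,\phi}_r:=\ett_{\{r>\theta_n\}}\phi(r,\tilde X^n,u^n_r)-\ett_{\{r>\theta\}}\phi(r,\tilde X^n,\tilde u^n_r).
\]
By \eqref{eq:mom} and equicontinuity on the compact set $U$, these processes tend to zero in measure. They are bounded in $L^4(dr\otimes d\Prob)$, so they tend to zero in $L^2$. The drift and diffusion integrands of $X^n-\tilde X^n$ are bounded by $C\|X^n-\tilde X^n\|_r+|h^{n,\phi}_r|$, with $\phi=a$ and $\phi=\sigma$, respectively. The inequalities of Doob and Gr\"onwall give
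\[
\E\|X^n-\tilde X^n\|_T^2\le C\,\E\Big[\|\xi_n(\cdot\wedge\theta_n)-\xi(\cdot\wedge\theta)\|_T^2+\int_0^T\big(|h^{n,a}_r|^2+|h^{n,\sigma}_r|^2\big)dr\Big]\to0.
\]
On the event that both states are bounded by $K$,
\[
\big\|G^{\theta_n,\xi_n;u^n}-G^{\theta,\xi;\tilde u^n}\big\|_T\le(1+T)\varpi_K(\|X^n-\tilde X^n\|_T)+\int_0^T|h^{n,f}_r|\,dr.
\]
By \eqref{eq:mom}, the left-hand side thus tends to zero in probability and is bounded in $L^2$. Hence it tends to zero in $L^1$.
\end{proof}

\subsection{Best replies}
The next fact is classical \cite{EK,KQ}; see \cite{PP} for a treatment without Snell envelopes. We include a short lattice argument, for which we claim no novelty.

\begin{lem}\label{lem:reply}
For every $(t,\bx)$ and $u\in\mcU$, the map $\tau\mapsto\E[G^{t,\bx;u}_\tau]$ attains its supremum on $\mcT_t$.
\end{lem}

\begin{proof}
Write $G=G^{t,\bx;u}$, and let $\Delta(\tau)\ge0$ be the supremum minus $\E[G_\tau]$. The identity $G_{\tau\vee\tau'}+G_{\tau\wedge\tau'}=G_\tau+G_{\tau'}$ gives $\Delta(\tau\vee\tau')\le\Delta(\tau)+\Delta(\tau')$. By \eqref{eq:N} and Fatou's lemma, $\Delta(\tau)\le\liminf_n\Delta(\tau_n)$ whenever $\tau_n\to\tau$ a.s. Now choose $\tau_k$ with $\Delta(\tau_k)\le2^{-k}$. Then $\Delta(\sup_{k\ge n}\tau_k)\le2^{1-n}$, and so $\Delta(\limsup_k\tau_k)=0$.
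\end{proof}

\section{The game with feedback stopping rules}\label{sec:main}
Define the stopper's best expected reward against $u$, and its infimum over controls, by
\[
\Phi(\theta,\xi;u):=\sup_{\tau\in\mcT_\theta}\E\big[G^{\theta,\xi;u}_\tau\big],\qquad v(t,\bx):=\inf_{u\in\mcU}\Phi(t,\bx;u).
\]
The number $v(t,\bx)$ depends on $\bx$ only through $\bx(\cdot\wedge t)$, and $|v(t,\bx)|\le C(1+\|\bx\|_t^q)$ by \eqref{eq:mom}. Since immediate stopping is allowed, the gap $g:=v-\psi$ is nonnegative. It vanishes at time $T$. The first-contact rule is
\[
\tau^{F,*}_t(\by):=\inf\{s\ge t:v(s,\by)=\psi(s,\by)\},\qquad\by\in\bfC^d.
\]

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{ass:sde} and~\ref{ass:rew} and condition \eqref{eq:N} hold. Then $v$ is continuous and, for every $(t,\bx)\in[0,T]\times\bfC^d$,
\begin{equation}\label{eq:value}
\begin{aligned}
v(t,\bx)&=\essinf_{u\in\mcU_t}\esssup_{\tau\in\mcT_t}J(t,\bx;u,\tau)\\
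&=\esssup_{\tau^F\in\mcT^F_t}\essinf_{u\in\mcU_t}J(t,\bx;u,\tau^F(X^{t,\bx;u}))
=\essinf_{u\in\mcU_t}\esssup_{\tau^F\in\mcT^F_t}J(t,\bx;u,\tau^F(X^{t,\bx;u})).
\end{aligned}
\end{equation}
The rule $\tau^{F,*}_t$ belongs to $\mcT^F_t$ and is optimal: for every $\tau^F\in\mcT^F_t$,
\begin{align}\label{eq:opt}
\essinf_{u\in\mcU_t}J(t,\bx;u,\tau^F(X^{t,\bx;u}))\le\essinf_{u\in\mcU_t}J(t,\bx;u,\tau^{F,*}_t(X^{t,\bx;u}))=v(t,\bx).
\end{align}
\end{thm}

The first equality in \eqref{eq:value} shows that our $v$ is the value function of \cite{P2}. When $(t,\bx)$ is fixed, we abbreviate to $X^u$, $G^u$ and $J(u,\tau)$, and we set
\[
R^u_s:=v(s,X^u)+\int_t^sf(r,X^u,u_r)\,dr=G^u_s+g(s,X^u),\qquad s\in[t,T].
\]
We need the following properties of $v$, which are proved in Section~\ref{sec:restart}. None of them involves feedback rules or an exchange of infimum and supremum.

\begin{prop}\label{prop:restart}
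\begin{enumerate}[i)]
\item The function $v$ is continuous on $[0,T]\times\bfC^d$.
\item For every $(t,\bx)$ and $\eps>0$, some $u\in\mcU$ satisfies $J(u,\tau)\le v(t,\bx)+\eps$ for all $\tau\in\mcT_t$.
\item For every $(t,\bx)$, $u\in\mcU$ and $\theta\in\mcT_t$,
\begin{align}\label{eq:restart}
\inf_{w\in\mcU}\sup_{\tau\in\mcT_\theta}\E\big[G^{u\otimes_\theta w}_\tau\big]=\E[R^u_\theta].
\end{align}
\end{enumerate}
\end{prop}

\begin{lem}\label{lem:rule}
We have $\tau^{F,*}_t\in\mcT^F_t$, and $g(\tau^{F,*}_t(\by),\by)=0$ for every $\by\in\bfC^d$.
\end{lem}

\begin{proof}
By Proposition~\ref{prop:restart}.i) and \eqref{eq:N}, the nonnegative function $g(\cdot,\by)$ is right-continuous and lower semicontinuous. Its zero set is therefore closed, which gives the second claim. For $s\ge t$, the infimum
\begin{align}\label{eq:m}
m_s(\by):=\inf_{r\in[t,s]}g(r,\by)
\end{align}
is attained, so $\{\tau^{F,*}_t\le s\}=\{m_s=0\}$. By right-continuity, it suffices to take $r$ rational or equal to $s$ in \eqref{eq:m}. Each $g(r,\cdot)$ is a continuous function of $\by(\cdot\wedge r)$, so $m_s$ is $\mcC_s$-measurable.
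\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $u\in\mcU$ and $A\in\mcF_t$, and put
\[
\theta:=\tau^{F,*}_t(X^u)\ett_A+t\ett_{A^c}\in\mcT_t.
\]
Given $\eps>0$, identity \eqref{eq:restart} provides a control $\tilde u=u\otimes_\theta w$ such that
\begin{align}\label{eq:after}
\E[G^{\tilde u}_\tau]\le\E[R^u_\theta]+\eps\qquad\text{for all }\tau\in\mcT_\theta.
\end{align}
Let $\rho\in\mcT_t$ be a best reply to $\tilde u$, as in Lemma~\ref{lem:reply}. Apply \eqref{eq:restart} again, now to the pair $(\tilde u,\rho)$, and bound the infimum by its value at $w=\tilde u$:
\begin{align}\label{eq:gap}
\E[g(\rho,X^{\tilde u})]=\E[R^{\tilde u}_\rho]-\E[G^{\tilde u}_\rho]\le\Phi(t,\bx;\tilde u)-\E[G^{\tilde u}_\rho].
\end{align}
The right-hand side is zero and $g\ge0$, so $g(\rho,X^{\tilde u})=0$. On $\{\rho<\theta\}$, however, $g(\rho,X^{\tilde u})=g(\rho,X^u)>0$. Hence $\rho\ge\theta$, and \eqref{eq:after} yields
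\[
v(t,\bx)\le\Phi(t,\bx;\tilde u)=\E[G^{\tilde u}_\rho]\le\E[R^u_\theta]+\eps.
\]
Now $R^u_\theta=G^u_\theta$ on $A$, by Lemma~\ref{lem:rule}, and $R^u_\theta=v(t,\bx)$ on $A^c$. Letting $\eps\to0$ gives
\[
\Prob(A)\,v(t,\bx)\le\E\big[\ett_AJ(u,\tau^{F,*}_t(X^u))\big].
\]
Since $A$ and $u$ are arbitrary, this proves the first inequality in the chain
\begin{equation}\label{eq:chain}
\begin{aligned}
v(t,\bx)&\le\essinf_uJ(u,\tau^{F,*}_t(X^u))\le\esssup_{\tau^F}\essinf_uJ(u,\tau^F(X^u))\\
&\le\essinf_u\esssup_{\tau^F}J(u,\tau^F(X^u))\le\essinf_u\esssup_{\tau\in\mcT_t}J(u,\tau)\le v(t,\bx).
\end{aligned}
\end{equation}
The last inequality is Proposition~\ref{prop:restart}.ii). The others are immediate, as $\tau^{F,*}_t\in\mcT^F_t$ and $\tau^F(X^u)\in\mcT_t$. Equality holds throughout, which proves \eqref{eq:value} and \eqref{eq:opt}.
\end{proof}

\begin{rem}
In \eqref{eq:chain}, the feedback rules can be replaced by any class of maps $\mcU_t\to\mcT_t$ that contains $u\mapsto\tau^{F,*}_t(X^u)$. The non-anticipative strategies of \cite{P1} form such a class, so the game studied there also has value $v$.
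\end{rem}

\section{Proof of Proposition~\ref{prop:restart}}\label{sec:restart}
For an initial condition $(\theta,\xi)$, let $V(\theta,\xi):=\inf_{u\in\mcU}\Phi(\theta,\xi;u)$. This is a number, and our main task is to show that it equals $\E[v(\theta,\xi)]$. There are three steps.
\begin{enumerate}
\item We show that $\Phi$ is continuous.
\item We check that the past is of no use to the stopper when the control ignores it.
\item We compute $V$ for finitely valued initial conditions and pass to the limit.
\end{enumerate}
Such reductions are standard in stochastic control. See \cite{BT} for controls independent of the past, and \cite{BL} for the passage to random initial states through partitions.

\subsection{Continuity of the best expected reward}

\begin{lem}\label{lem:cont}
Under the hypotheses of Lemma~\ref{lem:stab}, $\Phi(\theta_n,\xi_n;u^n)-\Phi(\theta,\xi;\tilde u^n)\to0$.
\end{lem}

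\begin{proof}
Put $\bar\theta_n:=\theta\vee\theta_n$ and $H^n:=G^{\bar\theta_n,\xi;\tilde u^n}$. Since also $(\bar\theta_n,\xi)\to(\theta,\xi)$, Lemma~\ref{lem:stab} allows us to replace both reward processes by $H^n$, with an error that tends to zero. It remains to compare the suprema of $\E[H^n_\tau]$ over $\mcT_{\theta_n}$ and over $\mcT_\theta$.

On $[0,\bar\theta_n]$ we have $H^n=\psi(\cdot,\xi)$. Thus, for $\tau\ge\theta\wedge\theta_n$,
\[
H^n_\tau\le H^n_{\tau\vee\bar\theta_n}+\delta_n,\qquad\delta_n:=\sup_{\theta\wedge\theta_n\le s\le\bar\theta_n}\psi(s,\xi)-\psi(\bar\theta_n,\xi)\ge0.
\]
Both suprema therefore lie between $\Phi(\bar\theta_n,\xi;\tilde u^n)$ and $\Phi(\bar\theta_n,\xi;\tilde u^n)+\E[\delta_n]$. Since $\psi(\cdot,\xi)$ is right-continuous and upper semicontinuous at $\theta$, we have $\delta_n\to0$ a.s. Dominated convergence completes the proof.
\end{proof}

In particular, $\Phi(\theta,\xi;\cdot)$ is continuous for convergence in measure. Taking for $u^n=\tilde u^n$ an arbitrary sequence shows also that $\Phi(\theta_n,\xi_n;u)\to\Phi(\theta,\xi;u)$ uniformly in $u$. Hence
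\begin{align}\label{eq:Vcont}
V(\theta_n,\xi_n)\to V(\theta,\xi)\quad\text{whenever }(\theta_n,\xi_n)\to(\theta,\xi).
\end{align}
For deterministic initial conditions, this is Proposition~\ref{prop:restart}.i).

\subsection{Controls that ignore the past}
Let $\bbF^t=(\mcF^t_s)$ be the augmented filtration of $W^t:=W_{\cdot\vee t}-W_t$, which is independent of $\mcF_t$. Let $\mcU^t\subset\mcU$ consist of the $\bbF^t$-progressive controls.

\begin{lem}\label{lem:indep}
If $u\in\mcU^t$ and $A\in\mcF_t$, then $\sup_{\tau\in\mcT_t}\E[\ett_AG^{t,\bx;u}_\tau]=\Prob(A)\Phi(t,\bx;u)$.
\end{lem}

\begin{proof}
The SDE can be solved in $\bbF^t$, so $G:=G^{t,\bx;u}$ is $\bbF^t$-adapted. Let $c$ be the supremum of $\E[G_\tau]$ over the $\bbF^t$-stopping times in $\mcT_t$. We show that the left-hand side equals $\Prob(A)c$; the choice $A=\Omega$ then identifies $c$. The lower bound follows from independence.

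For the upper bound, right-continuity of $G$ lets us assume that $\tau\in\mcT_t$ takes finitely many values $s_j\in[t,T]$. Choose Borel sets $D_j$ such that $\{\tau=s_j\}=\{(W_{\cdot\wedge t},W^t_{\cdot\wedge s_j})\in D_j\}$ up to null sets. For each fixed path $\by$,
\[
\tau_\by:=T\wedge\inf\{s_j:(\by,W^t_{\cdot\wedge s_j})\in D_j\}
\]
is an $\bbF^t$-stopping time, and substituting $\by=W_{\cdot\wedge t}$ recovers $\tau$. By independence and Fubini's theorem, $\E[G_\tau\,|\,\mcF_t]=\E[G_{\tau_\by}]\big|_{\by=W_{\cdot\wedge t}}\le c$.
\end{proof}

\subsection{Random initial conditions}

\begin{lem}\label{lem:random}
We have $v(t,\bx)=\inf_{u\in\mcU^t}\Phi(t,\bx;u)$ for all $(t,\bx)$. Moreover, $V(\theta,\xi)=\E[v(\theta,\xi)]$ for every initial condition $(\theta,\xi)$.
\end{lem}

\begin{proof}
Denote the infimum over $\mcU^t$ by $v_0(t,\bx)$. Suppose first that $(\theta,\xi)$ takes finitely many values. Call $u\in\mcU$ \emph{elementary} if there are a finite partition $(A_i)$ of $\Omega$, points $(t_i,\bx_i)$ and controls $u^i\in\mcU^{t_i}$ such that
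\[
A_i\in\mcF_{t_i},\qquad(\theta,\xi)=(t_i,\bx_i)\text{ on }A_i,\qquad u=u^i\text{ on }(t_i,T]\times A_i.
\]
The points $(t_i,\bx_i)$ need not be distinct.

Elementary controls are dense in $\mcU$ for convergence in measure. To see this, work separately on each level set $\{(\theta,\xi)=(t,\bx)\}\in\mcF_t$. On $(t,T]$, any control is a limit of adapted step processes \cite[Lemma 3.2.4]{KS}. Since $\mcF_s=\mcF_t\vee\mcF^t_s$ for $s\ge t$, it is also a limit of finite sums of terms
\[
z\,\ett_A\ett_B\ett_{(s,s']},\qquad z\in\R^d,\quad A\in\mcF_t,\quad B\in\mcF^t_s,\quad t\le s<s'\le T.
\]
On each atom of the finite algebra generated by the sets $A$, such a sum coincides with an $\bbF^t$-progressive process. Replacing each of its finitely many values by a nearest point of $U$ preserves this property and at most doubles the error. This proves the density.

Let $u$ be elementary. The elements of $\mcT_\theta$ are exactly the sums $\sum_i\ett_{A_i}\tau_i$ with $\tau_i\in\mcT_{t_i}$. Locality and Lemma~\ref{lem:indep} therefore give
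\[
\Phi(\theta,\xi;u)=\sum_i\sup_{\tau\in\mcT_{t_i}}\E\big[\ett_{A_i}G^{t_i,\bx_i;u^i}_\tau\big]=\sum_i\Prob(A_i)\Phi(t_i,\bx_i;u^i).
\]
For any admissible partition, the infimum of the last sum over the $u^i$ is $\E[v_0(\theta,\xi)]$. By density and Lemma~\ref{lem:cont}, $V(\theta,\xi)=\E[v_0(\theta,\xi)]$. A constant initial condition gives $v=v_0$. This proves the first claim, and the second for finitely valued initial conditions.

For general $(\theta,\xi)$, round $\theta$ up to a multiple $\theta_n$ of $T2^{-n}$. Fix a dense sequence $\by_1=0,\by_2,\dots$ in $\bfC^d$, and let $\xi_n$ be the first point nearest to $\xi$ among $\by_1,\dots,\by_n$. Then $(\theta_n,\xi_n)$ is a finitely valued initial condition, $\xi_n\to\xi$ pointwise, and $\|\xi_n-\xi\|_T\le\|\xi\|_T$. By \eqref{eq:Vcont}, continuity of $v$ and dominated convergence,
\[
V(\theta,\xi)=\lim_nV(\theta_n,\xi_n)=\lim_n\E[v(\theta_n,\xi_n)]=\E[v(\theta,\xi)].\qedhere
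\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:restart}]
Part i) was obtained from \eqref{eq:Vcont}. For ii), Lemma~\ref{lem:random} gives $u\in\mcU^t$ with $\Phi(t,\bx;u)\le v(t,\bx)+\eps$. By Lemma~\ref{lem:indep}, $\E[\ett_AG^u_\tau]\le\Prob(A)(v(t,\bx)+\eps)$ for all $A\in\mcF_t$ and $\tau\in\mcT_t$, which is the claim.

For iii), put $\xi:=X^u_{\cdot\wedge\theta}$. By the flow property,
\[
G^{u\otimes_\theta w}_\tau=\int_t^\theta f(r,X^u,u_r)\,dr+G^{\theta,\xi;w}_\tau,\qquad\tau\in\mcT_\theta.
\]
The left-hand side of \eqref{eq:restart} is thus $\E[\int_t^\theta f(r,X^u,u_r)\,dr]+V(\theta,\xi)$. By Lemma~\ref{lem:random}, this equals $\E[R^u_\theta]$.
\end{proof}

\section{Terminal rewards with negative jumps}\label{sec:jumps}
We now drop \eqref{eq:N}. By Remark~\ref{rem:sign}, this setting includes the hypotheses of \cite{P2} exactly as printed. Under those hypotheses, the first-contact rule can fail to be optimal.

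\begin{exa}\label{exa:jump}
Take $T=2$, $f=0$ and $\psi(s,\bx)=s\ett_{\{s<1\}}$. Then \eqref{eq:printed} holds with $\varpi_K(r)=r$, and $v(s,\bx)=\ett_{\{s<1\}}$. The rule $\tau^{F,*}_0\equiv1$ earns $0$, while the constant rule $1/2$ earns $1/2$. No rule attains $v(0,\bx)=1$.
\end{exa}

The value identity survives, by the same argument with a nearly best reply.

\begin{prop}
Under Assumptions~\ref{ass:sde} and~\ref{ass:rew} alone, \eqref{eq:value} holds for every $(t,\bx)$.
\end{prop}

\begin{proof}
\emph{Step 1: properties of $v$.} Section~\ref{sec:restart} used \eqref{eq:N} only to show that $\delta_n\to0$. When $\theta_n\ge\theta$, right-continuity suffices for this. Thus $v(t_n,\bx_n)\to v(t,\bx)$ whenever $(t_n,\bx_n)\to(t,\bx)$ with $t_n\ge t$. The proof of Lemma~\ref{lem:random} approximates times only from above, so parts ii) and iii) of Proposition~\ref{prop:restart} remain valid.

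Moreover, $v(\cdot,\by)$ has left limits. Indeed, Lemma~\ref{lem:stab} does not use \eqref{eq:N}, and it gives
\[
v(r,\by)=\inf_{u\in\mcU}\sup_{\tau\in\mcT_r}\E[G^{s,\by;u}_\tau]+o(1)\qquad\text{as }r\uparrow s,
\]
where the first term on the right is bounded and monotone in $r$. Hence $g(\cdot,\by)$ is c\`adl\`ag.

\emph{Step 2: a feedback rule.} The process $m$ in \eqref{eq:m} is $\bbC$-adapted, right-continuous and nonincreasing, with $m_T=0$. So $\eta_k:=\min\{s\ge t:m_s\le1/k\}$ is a nondecreasing sequence in $\mcT^F_t$, and $g>1/k$ on $[t,\eta_k)$.

Fix a path, omit it from the notation, and let $\eta:=\lim_k\eta_k$, so that $m_\eta=0$. If $g$ is bounded away from zero on $[t,\eta)$, then $g(\eta)=0$ and $\eta_k=\eta$ for large $k$. Otherwise $\eta_k<\eta$ for all $k$, and $g(\eta-)=0$ because $g$ is bounded away from zero on each $[t,\eta_k)$. In both cases $g(\eta_k)\to0$.

Given $\zeta>0$, we may therefore define $\kappa(\by)$ as the least $k$ with $g(\eta_k(\by),\by)\le\zeta$. The rule $\tau^\zeta:=\eta_\kappa$ belongs to $\mcT^F_t$, since $g$ is $\bbC$-progressive and
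\[
\{\tau^\zeta\le s\}=\bigcup_k\{\eta_k\le s,\ g(\eta_k,\cdot)\le\zeta\}\in\mcC_s.
\]

\emph{Step 3: the rule is $\zeta$-optimal.} Fix $u\in\mcU$ and $A\in\mcF_t$, and put $\theta:=\tau^\zeta(X^u)\ett_A+t\ett_{A^c}$. Choose $\tilde u$ as in \eqref{eq:after}, and $\rho\in\mcT_t$ with $\E[G^{\tilde u}_\rho]\ge\Phi(t,\bx;\tilde u)-\eps$. Inequality \eqref{eq:gap} gives $\E[g(\rho,X^{\tilde u})]\le\eps$, while $g(\rho,X^{\tilde u})>1/\kappa(X^u)$ on $\{\rho<\theta\}$. Thus
\[
\Prob(\rho<\theta)\le k\eps+\Prob(\kappa(X^u)>k)\qquad\text{for every }k,
\]
and $\Prob(\rho<\theta)\to0$ as $\eps\to0$. By the Cauchy--Schwarz inequality and \eqref{eq:after} applied to $\rho\vee\theta$,
\[
v(t,\bx)-\eps\le\E[G^{\tilde u}_\rho]\le\E[R^u_\theta]+\eps+C\,\Prob(\rho<\theta)^{1/2},
\]
with $C$ independent of $\eps$. Hence $v(t,\bx)\le\E[R^u_\theta]$. We have $R^u_\theta\le G^u_\theta+\zeta$ on $A$ and $R^u_\theta=v(t,\bx)$ on $A^c$. As $A$ is arbitrary, $J(u,\tau^\zeta(X^u))\ge v(t,\bx)-\zeta$. Using this bound at the start of \eqref{eq:chain} and letting $\zeta\to0$ proves \eqref{eq:value}.
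\end{proof}

\end{document}
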